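\documentclass[12pt,notitlepage]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{What a Self-Sufficient Superintelligence Can Be Worth:\\ The Constant $1/e$ in the Discounted Economy of Multiple AI Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai et al.\ (2026) modeled an economy of humans and AI agents as a flow of currency, and found that a superintelligence with no use for human products contributes nothing to humans. Their agents keep fixed spending patterns and value only the long run. We study the same economy, for any number of agents with positive self-production utility, when utility is discounted and spending may depend on past payments. For sufficiently patient agents we find the exact condition for trade: in particular, it suffices that utility more than double \emph{on average} around one cycle of purchases. If no purchase exactly doubles its buyer's utility, we also determine the limit of the equilibrium payoff set as the discount factor tends to one. Patient humans who gain more than fourfold can, in some equilibria, buy from a superintelligence that values their products at zero, by gradually ceding currency to it. In every equilibrium their discounted purchases are at most a fraction $1/e$ of the first-best volume, up to an error that vanishes with patience, and this constant is sharp. This pair of agents is also the worst case. If the initial currency distribution can be chosen, and each agent's utility is measured in units of its self-production, then the price of stability for patient agents, over all economies, is exactly $e$.
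\end{abstract}

\section{Introduction}

Autonomous AI agents are expected to earn and spend currency alongside humans \citep{hadfield2025}. A sufficiently capable agent may have much to offer humans and need nothing from them. The concern is that exchange will then stop serving human interests \citep{kulveit2025}, and \citet{mohseni2026} reaches this conclusion in a bargaining model. Can humans keep buying from an agent that has no reason to buy from them? If they can, how much do they get, and what do they give up?

\citet{cai2026}, building on \citet{cai2023}, gave these questions a precise setting. In each episode, every agent divides its currency between its own production and the products of others. An agent that buys from another gains utility but loses the dollar until somebody spends it back. With fixed spending patterns and long-run average utility, they showed that two agents trade only if each at least doubles its utility per dollar. They also showed that a superintelligence which is its own best supplier gives the others zero utility. They proposed discounted utility as a direction for further study, and \citet{yang2026} later formulated the trading game as a multi-agent Markov decision process with time-dependent spending.

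This paper determines the equilibria of the infinite-horizon discounted game, for patient agents whose spending may depend on past payments. We assume throughout that self-production has positive utility. The \emph{gain} of a purchase is its utility per dollar divided by that of the buyer's self-production, and $\mu$ is the largest average gain around a cycle of purchases. Currency now has a second role. An agent that dislikes a purchase can be paid to make it, provided that the payment comes later and in installments.

We first fix a discount factor $\beta$ such that no gain exceeds $1/(1-\beta)$, and find the exact condition for trade among $n$ agents (Theorems \ref{thm:forever} and \ref{thm:trade}). For $\beta$ near one, trade is possible if $\mu>2$ and impossible if $\mu<2$. Thus a human with gain above four can buy from a superintelligence with gain zero. Assuming that no gain equals two, we then identify the limit of the equilibrium payoff set as $\beta\to1$ (Theorem \ref{thm:limit}) and compute it in closed form for two agents (Theorem \ref{thm:two}).

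Our main results measure how much this trade can deliver. If payments could be enforced, humans could spend half of all currency on a superintelligence in every episode. If the superintelligence values all other products at zero, then in every Nash equilibrium their discounted purchases are at most $Y/(2e)+O(1-\beta)$, where $Y$ is the share of currency that it eventually owns (Theorem \ref{thm:asi}). The constant is sharp. Conversely, every economy with $\mu>2$ has equilibria whose welfare approaches at least
\[
1+(\mu-2)\exp\Big(-\frac{\mu-2}{\mu-1}\Big)>\frac{\mu}{e},
\]
where $\mu$ is also the first-best welfare (Theorem \ref{thm:pos}). Here agents are patient, the initial currency is suitably distributed, and utility is measured in units of self-production. For every such $\mu$, one human facing one superintelligence attains this bound exactly.

Several of our tools are standard. Supporting a path by the threat of the worst equilibrium follows \citet{abreu1988}. Postponing an agent's rewards to keep it cooperating appears in \citet{thomas1994} and \citet{ray2002}, and gradual cooperation under irreversibility appears in \citet{lockwood2002}. The folk theorem of \citet{dutta1995} does not apply here, because an agent can keep its currency forever, so its security level depends on the state. Our limit set is closer in spirit to the state-dependent sets that \citet{peski2015} obtain when state changes are infrequent. The loss that we find contrasts with the token economy of \citet{xu2011}, in which patient agents can approach the first best. The constant $1/e$ also arises, in a different problem, in dynamic mechanism design with limited liability \citep{braverman2021}.

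Section \ref{sec:model} sets up the game. Section \ref{sec:fixed} treats a fixed discount factor, and Section \ref{sec:limit} treats the patient limit. Section \ref{sec:two} solves the two-agent model, Section \ref{sec:many} proves the two bounds involving $e$, and Section \ref{sec:end} concludes.

\section{Mathematical Model}\label{sec:model}

There are $n\ge2$ agents. Agent $j$ receives utility $U_{ij}\ge0$ for each dollar that it spends on agent $i$, and $U_{jj}>0$. We measure the utility of agent $j$ in units of $U_{jj}$, which does not affect its incentives. The gains are $g_{ij}=U_{ij}/U_{jj}$, so $g_{jj}=1$. A \emph{cycle} of length $L\ge2$ is a circular list of $L$ distinct agents, each buying from the next. We let $\mu$ be the largest average gain of a cycle.

The initial currency vector $x^0$ has positive entries that sum to one. In episode $t=0,1,\dots$, the agents simultaneously choose the columns of a column-stochastic spending matrix $P^t$. Agent $j$ pays $f^t_{ij}=P^t_{ij}x^t_j$ to agent $i$, and $x^{t+1}=P^tx^t$. All past payments are observed, and strategies may be randomized.

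A \emph{path} is a sequence of nonnegative matrices $f^t$ with column sums $x^t$ and row sums $x^{t+1}$. Given $\beta\in(0,1)$, the purchases, sales, utility and continuation payoff of agent $j$ are
\[
o^t_j=\sum_{i\ne j}f^t_{ij},\qquad r^t_j=\sum_{k\ne j}f^t_{jk},\qquad u^t_j=\sum_i g_{ij}f^t_{ij},\qquad v^t_j=(1-\beta)\sum_{m\ge0}\beta^m u^{t+m}_j .
\]
Agent $j$ maximizes the expectation of $v^0_j$. We write $E_\beta(x^0)$ for the set of payoff vectors of subgame perfect equilibria. An agent \emph{hoards} if it spends only on itself. In \emph{autarky} everybody hoards, and the payoff vector is $x^0$.

Some results use the patience condition
\begin{equation}\label{eq:patient}
(1-\beta)g_{ij}\le1\quad\text{for all }i,j .
\end{equation}
It says that using a dollar once is worth no more than keeping it forever. For a given $U$, it holds for all $\beta$ near one.

\subsection{An agent's option to hoard}

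In any episode, an agent can collect its sales and hoard from then on. We therefore define its \emph{slack} as
\[
w^t_j=v^t_j-x^t_j-\beta r^t_j ,
\]
and call a path \emph{self-enforcing} if every slack is nonnegative. All these quantities are linear in the path.

\begin{proposition}\label{prop:paths}
For every $\beta$, the expected payments of any Nash equilibrium form a self-enforcing path. Under \eqref{eq:patient}, every self-enforcing path from $x^0$ is the outcome of a pure subgame perfect equilibrium.
\end{proposition}

\begin{proof}
Let agent $j$ follow its equilibrium strategy before episode $t$ and hoard from then on. This does not change the distribution of earlier play, or of the other agents' payments in episode $t$. Its utility is $x^t_j$ in episode $t$ and at least $x^t_j+r^t_j$ in every later episode. The deviation is not profitable, so the expectation of $w^t_j$ is nonnegative.

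For the converse, let everybody follow the path as long as all past payments agree with it, and hoard forever otherwise. By \eqref{eq:patient}, whatever agent $j$ does in episode $t$,
\[
(1-\beta)u^t_j+\beta x^{t+1}_j\le x^t_j+\beta r^t_j .
\]
When the others hoard, its sales are zero, and iterating this inequality bounds its continuation payoff by its balance. Hence hoarding is optimal off the path. The same inequality shows that a first deviation in episode $t$ yields at most $x^t_j+\beta r^t_j\le v^t_j$.
\end{proof}

Put $c_{ij}=1-(1-\beta)g_{ij}$, which is the net cost to agent $j$ of giving up a dollar to agent $i$. Substituting $v^t_j=(1-\beta)u^t_j+\beta v^{t+1}_j$ and $x^{t+1}_j=x^t_j-o^t_j+r^t_j$ into the definition of slack gives
\begin{equation}\label{eq:rec}
w^t_j+\sum_{i\ne j}c_{ij}f^t_{ij}=\beta w^{t+1}_j+\beta^2r^{t+1}_j .
\end{equation}
Slacks are bounded, so
\begin{equation}\label{eq:sum}
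w^t_j=\sum_{m\ge0}\beta^m\Big(\beta^2r^{t+m+1}_j-\sum_{i\ne j}c_{ij}f^{t+m}_{ij}\Big).
\end{equation}
On a constant path, sales equal purchases and this becomes
\begin{equation}\label{eq:const}
w_j=\sum_{i\ne j}(g_{ij}-1-\beta)f_{ij}.
\end{equation}

\section{Equilibria for a fixed discount factor}\label{sec:fixed}

We first ask who can trade forever. Given a threshold $\tau$, repeatedly delete an agent $j$ that has no remaining supplier $i\ne j$ with $g_{ij}\ge\tau$. Let $R(\tau)$ be the set that survives. It is the largest set in which every member has such a supplier. It is nonempty exactly when some cycle has all its gains at least $\tau$.

\begin{theorem}\label{thm:forever}
On every self-enforcing path, $\sum_t(o^t_j+r^t_j)<\infty$ for each $j\notin R(1+\beta)$. If \eqref{eq:patient} holds and no gain equals $1+\beta$, there is a subgame perfect equilibrium with constant payments in which all members of $R(1+\beta)$ buy from one another.
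\end{theorem}

\begin{proof}
Balances lie in $[0,1]$, so the cumulative sales and purchases of an agent differ by at most one. Summing \eqref{eq:rec} and using $w\ge0$ gives
\[
\sum_{t<T}\sum_{i\ne j}c_{ij}f^t_{ij}\le\beta w^T_j+\beta^2\Big(2+\sum_{t<T}o^t_j\Big).
\]
Since $c_{ij}-\beta^2=(1-\beta)(1+\beta-g_{ij})$, the sum $\sum_{t<T}\sum_{i\ne j}(1+\beta-g_{ij})f^t_{ij}$ is bounded above uniformly in $T$. We use induction on the order of deletion. Every supplier $i$ with $g_{ij}\ge1+\beta$ was deleted before $j$, so $\sum_tf^t_{ij}\le\sum_tr^t_i<\infty$. The other suppliers have positive coefficients. Hence the purchases of $j$ are summable, and so are its sales.

For the second statement, suppose that $R(1+\beta)$ is nonempty. Choose a column-stochastic matrix $Q$ on this set, with zero diagonal and all other entries positive. By concentrating each column near a best supplier, we arrange that $\sum_ig_{ij}Q_{ij}>1+\beta$. Let $\pi$ be the stationary distribution of $Q$. For a small $\eta>0$, let $j$ pay $\eta Q_{ij}\pi_j$ to $i$ in every episode and spend the rest on itself. Balances stay at $x^0$, and the path is self-enforcing by \eqref{eq:const}.
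\end{proof}

\textbf{Remarks}: Suppose that two AI agents more than double each other's utility, and that each human more than doubles its utility by buying from one of them. Then everybody belongs to $R(1+\beta)$, even if human products are worthless to the AI agents. The threat of losing each other's business makes the AI agents return currency to the humans. In contrast, an agent whose gains are all below $1+\beta$ has finite total sales. Its contribution to long-run average utility is zero, as in \citet{cai2026}. Its sales need not be zero, however.

\begin{theorem}\label{thm:trade}
Assume \eqref{eq:patient}. Trade between distinct agents occurs with positive probability in some Nash equilibrium if and only if at least one of the following holds:
\begin{itemize}
\item[(a)] some cycle has all its gains at least $1+\beta$;
\item[(b)] some cycle, with gains $\gamma_1,\dots,\gamma_L$, satisfies $\prod_{k=1}^L\big(1-(1-\beta)\gamma_k\big)<\beta^{2L}$.
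\end{itemize}
In either case the equilibrium can be taken subgame perfect. Under (b), it can be chosen so that every agent buys from every other agent in every episode.
\end{theorem}

\begin{proof}
Under (a), a small constant flow around the cycle is self-enforcing by \eqref{eq:const}.

Under (b), choose numbers $c_k>1-(1-\beta)\gamma_k$ whose product is $\beta^{2L}$. There are positive numbers $\phi_k$ with $c_k\phi_k=\beta^2\phi_{k-1}$, with indices taken modulo $L$. Let the $k$-th agent of the cycle pay $\phi_k$ to the next. These payments $f$ satisfy
\[
\sum_{i\ne j}c_{ij}f_{ij}<\beta^2\sum_{k\ne j}f_{jk}
\]
for each $j$ on the cycle. Add small payments from one member of the cycle to every outside agent, so that the inequality holds for all $j$. Then add still smaller payments between all pairs. The inequalities remain true with $\lambda\beta^2$ in place of $\beta^2$, for some $\lambda\in(0,1)$. Use the off-diagonal payments $\eta\lambda^tf$ in episode $t$. Their total over all episodes is below $\min_jx^0_j$ if $\eta$ is small, so they are affordable. The path is self-enforcing by \eqref{eq:sum}.

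Now suppose that (a) and (b) both fail. Every $c_{ij}$ with $i\ne j$ is then positive, because each pair of agents forms a cycle. Give the arc from $j$ to $i$ the length $\log(c_{ij}/\beta^2)$. No cycle has negative length. Let $\log\lambda_i$ be the least length of a possibly empty walk ending at $i$. Then $\beta^2\lambda_i\le\lambda_jc_{ij}$. On a self-enforcing path, put $\Lambda^t=\sum_j\lambda_j(w^t_j+\beta^2r^t_j)$. By \eqref{eq:rec},
\[
0\le\Lambda^t\le\sum_j\lambda_j\Big(w^t_j+\sum_{i\ne j}c_{ij}f^t_{ij}\Big)=\sum_j\lambda_j\big(\beta w^{t+1}_j+\beta^2r^{t+1}_j\big)\le\Lambda^{t+1}.
\]
Since $R(1+\beta)$ is empty, Theorem \ref{thm:forever} gives $r^t\to0$, and then \eqref{eq:sum} gives $w^t\to0$. Thus $\Lambda^t=0$ for all $t$, and there are no sales. Proposition \ref{prop:paths} turns these statements about paths into statements about equilibria.
\end{proof}

\textbf{Remarks}: Expanding (b) to first order in $1-\beta$ shows that, for $\beta$ near one, trade is possible if $\mu>2$ and impossible if $\mu<2$. For two agents with gains $0$ and $G\le1/(1-\beta)$, the exact condition is $G>1+\beta+\beta^2+\beta^3$.

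\section{Equilibria for patient agents}\label{sec:limit}

Trade that dies out can last for about $1/(1-\beta)$ episodes, so it can matter however patient the agents are. We describe the limit on that time scale.

A \emph{steady allocation} is a nonnegative matrix $F$ whose entries sum to one and whose $j$-th row and $j$-th column have the same sum $x_j$, for every $j$. These are the matrices $(P_{ij}x_j)$ with $x$ a stationary distribution of $P$. We define $o_j$ and $u_j$ from $F$ as before. The off-diagonal part of $F$ is a sum of flows around cycles. Hence the largest possible value of $\sum_ju_j$, the \emph{first-best welfare}, is $\max(1,\mu)$.

A \emph{plan} is a measurable family of steady allocations $F(s)$, indexed by real $s\ge0$. Its continuation payoffs and slacks are
\[
v_j(s)=\int_0^\infty e^{-\tau}u_j(s+\tau)\,d\tau,\qquad w_j(s)=v_j(s)-x_j(s)-o_j(s).
\]
The plan is \emph{self-enforcing} if $w\ge0$ almost everywhere. Let $K$ be the set of vectors $v(0)$ of self-enforcing plans. This set is convex, contains all probability vectors, and does not depend on $x^0$. Raising gains keeps a plan or a path self-enforcing and does not lower any payoff.

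The function $v$ is the unique bounded solution of $v'=v-u$, and this equation can be written as
\begin{equation}\label{eq:ode}
v_j'=w_j+\sum_{i\ne j}(2-g_{ij})F_{ij}.
\end{equation}
Since $v_j$ is bounded and $F_{ij}\le o_i$ for $i\ne j$, the induction in the proof of Theorem \ref{thm:forever} applies to the integral of \eqref{eq:ode}. It shows that every self-enforcing plan satisfies
\begin{equation}\label{eq:int}
\int_0^\infty(w_j+o_j)\,ds<\infty\qquad\text{for all }j\notin R(2).
\end{equation}
We also use the \emph{surplus} $\sigma=\sum_jv_j-1=\sum_j(w_j+o_j)$, which is nonnegative on a self-enforcing plan.

\begin{theorem}\label{thm:limit}
Suppose that no gain equals $2$. As $\beta\to1$, the set $E_\beta(x^0)$ converges in Hausdorff distance to $\{v\in K: v\ge x^0\}$.
\end{theorem}

\begin{proof}
Write $\beta=e^{-\varepsilon}$, with $\varepsilon\le1$ small enough for \eqref{eq:patient}. By Proposition \ref{prop:paths} we may work with self-enforcing paths. All payoffs lie in a fixed compact set. It therefore suffices to show that every limit point of equilibrium payoffs lies in the stated set, and that every point of that set is a limit.

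\emph{Step 1: limit points.} Take self-enforcing paths with $\varepsilon\to0$ and convergent payoffs. Along a subsequence, the step functions $s\mapsto f^{\lfloor s/\varepsilon\rfloor}$ converge weak-$*$ in $L^\infty$ to some $F$. The integral of sales minus purchases over any interval is $O(\varepsilon)$, so $F(s)$ is a steady allocation almost everywhere. The continuation payoffs of the step functions are uniformly Lipschitz, equal $v^t$ at $s=t\varepsilon$, and converge pointwise to those of $F$. The linear inequalities $v^t_j\ge x^t_j+\beta r^t_j$ therefore give $w\ge0$ almost everywhere, and $v^0\ge x^0$ gives $v(0)\ge x^0$.

\emph{Step 2: the case $\mu\le2$.} No gain equals $2$, so $R(2)$ is empty. On a self-enforcing plan, $\sigma$ is integrable by \eqref{eq:int}. Summing \eqref{eq:ode} over $j$ and decomposing $F$ into cycles gives $\sigma'\ge0$. Hence $\sigma=0$, and $K$ consists of the probability vectors. The stated set is $\{x^0\}$, which autarky attains. From now on we assume $\mu>2$.

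\emph{Step 3: discretizing a plan.} Consider a plan with $x(s)$ Lipschitz. For integers $k\ge0$, put
\[
a_j(k)=\sum_{m\ge k}e^{k-m}\esssup_{[m,m+2]}\big(|v_j'|+|x_j'|\big).
\]
The matrices $\bar F^t=(1-\beta)^{-1}\int_0^\varepsilon e^{-\tau}F(t\varepsilon+\tau)\,d\tau$ are steady allocations, and their discounted utility from episode $t$ on is exactly $v(t\varepsilon)$.

Let the balances in episode $t$ be $x(t\varepsilon)$. Use the off-diagonal payments of $\bar F^t$. Add direct transfers, from agents whose balance must fall to agents whose balance must rise, to reach $x((t+1)\varepsilon)$. Put the remainder of each balance on the diagonal, which for now may be negative by $O(\varepsilon)$.

Row $j$ and column $j$ then differ from those of $\bar F^t$ by at most a constant times $\varepsilon\esssup|x_j'|$, where the supremum is over $[t\varepsilon,(t+1)\varepsilon]$. Also, the value of $x_j+o_j$ at $\bar F^t$ is an average of $v_j-w_j$ over that interval. With $k=\lfloor t\varepsilon\rfloor$, it follows that
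\begin{equation}\label{eq:disc}
|v^t_j-v_j(t\varepsilon)|\le C\varepsilon a_j(k),\qquad w^t_j\ge\essinf_{[t\varepsilon,(t+1)\varepsilon]}w_j-C\varepsilon a_j(k),
\end{equation}
where $C$ depends only on the gains.

\emph{Step 4: paths with positive slack.} Let $\Phi$ be the uniform flow of total size one around a cycle of average gain $\mu$. Fix $0<\kappa<\mu-2$. Consider the plan with off-diagonal part $\eta e^{-\kappa s}\Phi$ and balances $x^0+\eta(1-e^{-\kappa s})\xi$, where $\sum_j\xi_j=0$. Direct integration gives
\[
w_j(s)=\eta e^{-\kappa s}\bigg[\frac{\kappa\xi_j+\sum_i(g_{ij}-1)\Phi_{ij}}{1+\kappa}-\sum_i\Phi_{ij}\bigg].
\]
The brackets sum to $(\mu-1)/(1+\kappa)-1>0$, so we can choose $\xi$ to make them all positive. Choose $\eta>0$ so small that $F_{jj}\ge\frac34x^0_j$. For this plan $a_j(k)=O(e^{-\kappa k})$. By \eqref{eq:disc}, for small $\varepsilon$ its discretization is a self-enforcing path $D_0$ from $x^0$. All its slacks are at least some $\nu>0$ when $t\varepsilon\le1$, with $\nu$ independent of $\varepsilon$.

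Let $D_k$ consist of $\lceil k/\varepsilon\rceil$ episodes of autarky followed by $D_0$. It is self-enforcing, because during the wait its continuation payoff is an average of $x^0$ and the payoff of $D_0$. All its slacks are at least $\nu$ when $\lfloor t\varepsilon\rfloor=k$.

Let $D_*$ be the constant path from the proof of Theorem \ref{thm:forever}, built with the threshold $2$ in place of $1+\beta$. If $R(2)$ is empty, let it be autarky. After decreasing $\nu$, \eqref{eq:const} shows that every member of $R(2)$ always has slack at least $\nu$ on $D_*$. We may assume that $f^t_{jj}\ge x^0_j/2$ on all of these paths.

\emph{Step 5: approximating a plan.} Take a self-enforcing plan with payoff $v^*\ge x^0$, and fix $\theta\in(0,1)$. Replace $F(s)$ by $\int\chi(\tau)F(s+\tau)\,d\tau$, where $\chi$ is a smooth probability density supported in $[0,\delta]$. The new plan is self-enforcing. Choose $\delta\le1$ so small that each payoff changes by at most $\theta\nu/6$.

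For the original plan, $x_j=v_j-w_j-o_j$, and $|v'_j|$ is at most a constant times $w_j+o_j$ by \eqref{eq:ode}. For the smoothed plan, $|v_j'(s)|+|x_j'(s)|$ is therefore at most a constant, depending on $\chi$, times the integral of the original $w_j+o_j$ over $[s,s+1]$. Its numbers $a_j(k)$ are thus bounded, and by \eqref{eq:int} they are summable in $k$ for $j\notin R(2)$.

Choose probabilities $\pi_k$ proportional to $2^{-k}+\sum_{j\notin R(2)}a_j(k)$, and set
\[
D=\frac13\Big(D_*+D_0+\sum_{k\ge0}\pi_kD_k\Big).
\]
On $D$, every agent $j$ has slack at least $\nu'a_j(\lfloor t\varepsilon\rfloor)$ in episode $t$, where $\nu'>0$ is independent of $\varepsilon$. Its payoff is at least $x^0_j+\nu/3$.

Mix the discretization of the smoothed plan, with weight $1-\theta$, and $D$, with weight $\theta$. For small $\varepsilon$ the diagonal is nonnegative, and \eqref{eq:disc} shows that all slacks are nonnegative. We obtain a self-enforcing path from some initial vector $\hat x$. Its payoff $\hat v$ is within $O(\theta)+O(\varepsilon)$ of $v^*$, and $\hat v_j\ge x^0_j+\theta\nu/6-O(\varepsilon)$. In particular, $\beta\hat v\ge x^0$ for small $\varepsilon$.

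Finally, insert one initial episode in which the agents with $x^0_j>\hat x_j$ pay their excess to the others, so that the balances become $\hat x$. A payer has no sales, and its payoff is at least $\beta\hat v_j\ge x^0_j$. Any other agent has sales $\hat x_j-x^0_j$, and its payoff is $(1-\beta)x^0_j+\beta\hat v_j\ge x^0_j+\beta(\hat x_j-x^0_j)$. This is a self-enforcing path from $x^0$. Let $\varepsilon\to0$ and then $\theta\to0$.
\end{proof}

\section{Equilibria for the two-agent model}\label{sec:two}

Let agent $A$ have gain $g$ from buying from agent $B$, and let $B$ have gain $G\ge g$ from buying from $A$. We think of $A$ as the AI agent and $B$ as the human, and write their payoffs as $(y,h)$. When $g<2$ and $g+G>4$, put $y_*=(g+G-4)/(G-2)\in(0,1)$ and
\[
H(y)=\begin{cases}
1+(G-2)\,y\,\dfrac{1-(y/y_*)^{g/(2-g)}}{g}, & 0\le y\le y_*,\\[2ex]
\dfrac{(G-2)(1-y)}{2-g}, & y_*\le y\le1 .
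\end{cases}
\]
For $g=0$ the first line means its limit, $1+\frac{G-2}{2}\,y\log(y_*/y)$, with $H(0)=1$.

\begin{theorem}\label{thm:two}
Suppose that neither $g$ nor $G$ equals $2$.
\begin{itemize}
\item[(a)] If $g+G\le4$, then $K$ is the segment joining $(1,0)$ and $(0,1)$.
\item[(b)] If $g<2$ and $g+G>4$, then $K=\{(y,h):0\le y\le1,\ 1-y\le h\le H(y)\}$.
\item[(c)] If $g>2$, then $K$ is the triangle with vertices $(1,0)$, $(0,1)$ and $(g/2,G/2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Step 2 of the previous proof. In a steady allocation, each agent pays the other the same amount $\phi\le\min(x_A,x_B)$. The utility vectors of steady allocations form the triangle in (c), so every plan has its payoff there. A constant plan has slacks $(g-2)\phi$ and $(G-2)\phi$. This proves (c).

For (b), put $\Gamma=g+G-2$ and $S(y)=y+H(y)-1$. The function $S$ is concave, is continuously differentiable on $(0,1]$, and vanishes at $0$ and $1$. Moreover, $S(y)\ge y$ exactly when $y\le y_*$. Differentiating the formula for $H$ gives
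\begin{equation}\label{eq:M}
M(y):=\frac{\Gamma+(2-g)S'(y)}{2}=\begin{cases}S(y)/y,&0<y\le y_*,\\ 1,&y_*\le y\le1.\end{cases}
\end{equation}
We have $S'\le M$, by concavity on the first interval and because $S'<0$ on the second.

Take a self-enforcing plan. Since $0\le u_A=x_A+(g-1)\phi\le1$, we have $0\le y(s)\le1$. We also have $\sigma\ge0$, so $h\ge1-y$. The plan satisfies
\[
y'=w_A+(2-g)\phi,\qquad\sigma'=\sigma-\Gamma\phi,\qquad 2\phi+w_A\le\min(y,\sigma),
\]
where the last inequality uses $x_A\ge\phi$. We must show that $\sigma(0)\le S(y(0))$. If $y(0)=0$, then $y$ vanishes identically, and so do $\phi$ and $\sigma$. Otherwise $y$ stays in $[y(0),1]$, and $\Delta=\sigma-S(y)$ satisfies
\[
\Delta'=\sigma-2M\phi-S'w_A\ge\sigma-M\min(y,\sigma).
\]
By \eqref{eq:M}, the right side is at least $\Delta$ when $y\le y_*$, and at least $0$ when $y\ge y_*$. If $\Delta(0)>0$, it follows that $\sigma(s)\ge\Delta(0)$ for all $s$. But $R(2)$ is empty, so $\sigma$ is integrable by \eqref{eq:int}. Hence $\Delta(0)\le0$.

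Conversely, start from any $y(0)\in(0,1]$ and solve
\begin{equation}\label{eq:front}
y'=(2-g)\phi,\qquad\phi=\tfrac12\min\big(y,S(y)\big),\qquad x_A=y-\phi,\qquad x_B=1-y+\phi .
\end{equation}
The solution stays in $(0,1]$ and both balances are at least $\phi$, so this is a plan. We have $y'=y-u_A$, and \eqref{eq:M} gives $\frac{d}{ds}S(y)=S(y)-\Gamma\phi$. By uniqueness of bounded solutions, $y$ is the continuation payoff of $A$ and $S(y)$ is the surplus. The slacks are $w_A=0$ and $w_B=S(y)-2\phi\ge0$. Thus the graph of $H$ lies in $K$, and convexity gives the rest.
\end{proof}

\textbf{Remarks}: Let $g=0$ and $G>4$, so that $\mu=G/2$ and $y_*=(\mu-2)/(\mu-1)$. The function $H(y)$ is largest at $y=y_*/e$, and $y+H(y)$ is largest at $y=y_*e^{-y_*}$. This gives
\begin{equation}\label{eq:max}
\max_K h=1+\frac{G-4}{2e},\qquad\max_K\,(y+h)=W(\mu):=1+(\mu-2)\exp\Big(-\frac{\mu-2}{\mu-1}\Big).
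\end{equation}
Along the corresponding plans \eqref{eq:front}, trade first grows exponentially and then decays exponentially. In the limit the AI agent owns all the currency.

\textbf{Remarks}: For $0<g<2$, the ratio of $\max_Kh$ to the full-exchange payoff $G/2$ tends to $(1-g/2)^{(2-g)/g}$ as $G\to\infty$. This equals $1/2$ at $g=1$ and tends to $1/e$ as $g\to0$.

Table \ref{tb} compares these results with the fixed-spending model.

\begin{table}[!hbt]
\begin{center}
\renewcommand\arraystretch{1.4}
\begin{tabular}{|l|l|l|}
\hline
Conditions & Fixed spending, long run & Adaptive spending, $\beta\to1$\\ \hline
$g+G\le4$ & no trade & only the autarky payoff\\ \hline
$g<2$, $g+G>4$ & no trade & all $(y,h)\ge x^0$ with $h\le H(y)$\\ \hline
$g>2$ & trade possible & all feasible $(y,h)\ge x^0$\\ \hline
\end{tabular}
\end{center}
\caption{Two-agent equilibria when $g\le G$ and neither gain equals $2$. The middle column is from \citet{cai2026}.}
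\label{tb}
\end{table}

\subsection{An example where a superintelligence buys a worthless product}

Let $\beta=0.99$, $g=0$, $G=20$ and $(x^0_A,x^0_B)=(0.4,0.6)$. In episode $2k$ the human pays $0.5\times0.9^k$ to the AI agent. In episode $2k+1$ the AI agent pays back $0.44\times0.9^k$. The human enters episode $2k$ with $0.6\times0.9^k$, so the payments are affordable. Every term of \eqref{eq:sum} is nonnegative, because
\[
0.8\times0.5\le\beta^2\times0.44\qquad\text{and}\qquad0.44\le\beta^2\times0.45 .
\]
This path is therefore a subgame perfect outcome, with payoffs of about $(0.904,0.865)$. The human buys $5$ dollars of AI services with an endowment of $0.6$ dollars. The AI agent buys something useless each time because the next installment depends on it.

\section{Sharp bounds for any number of agents}\label{sec:many}

Call a nonempty proper subset $Z$ of the agents \emph{self-sufficient} if every $j\in Z$ has $g_{ij}=0$ for $i\notin Z$ and $g_{ij}\le1$ for $i\in Z$. Examples are a single superintelligence that values nobody else's products, or a group of interchangeable copies of it. The gains of the other agents are arbitrary.

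In a steady allocation, the outsiders can spend at most $1/2$ per episode on $Z$, because $Z$ must spend the same amount back. If payments could be enforced, this first-best volume would be attainable.

\begin{theorem}\label{thm:asi}
Let $Z$ be self-sufficient, let $\beta\in(0,1)$ be arbitrary, and take any Nash equilibrium. Let $X^t$ be the expected currency held by $Z$, and let $p^t$ be the expected payment from outsiders to $Z$ in episode $t$. Then $X^t$ converges to a limit $Y\ge X^0$, and
\[
(1-\beta)\sum_{t\ge0}\beta^tp^t\ \le\ \frac{1}{1+\beta}\Big(\max_{X^0\le z\le Y}z\log\frac Yz+(1-\beta)(Y-X^0)\Big)\ \le\ \frac{Y/e+1-\beta}{1+\beta}.
\]
In particular, the left side is at most $1/(2e)+O(1-\beta)$. The constant $1/(2e)$ is approached by two agents with gains $0$ and $G$ and with $X^0<1/e$, as first $\beta\to1$ and then $G\to\infty$.
\end{theorem}

\begin{proof}
We work on the expected path, which is self-enforcing. Let $q^t$ be the payment from $Z$ to outsiders, and put
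\[
y^t=\sum_{j\in Z}v^t_j,\qquad u^t_Z=\sum_{j\in Z}u^t_j,\qquad m^t=\beta p^t+q^t .
\]
Self-sufficiency gives $0\le u^t_Z\le X^t-q^t$, so $y^t\le1$. The option to hoard gives $y^t\ge X^t+\beta p^t$. Hence
\begin{equation}\label{eq:two}
m^t\le y^t,\qquad\beta(y^{t+1}-y^t)=(1-\beta)(y^t-u^t_Z)\ge(1-\beta)m^t .
\end{equation}
Thus trade is limited by the payoff promised to $Z$, and all trade raises that promise. The sequence $y^t$ is nondecreasing, with a limit $Y\in[X^0,1]$. Since $0\le y^t-X^t\le y^t-u^t_Z\to0$, we also have $X^t\to Y$.

For $0<y\le Y$, let $\psi(y)=\max_{y\le z\le Y}z\log(Y/z)$. This equals $Y/e$ for $y\le Y/e$ and $y\log(Y/y)$ otherwise. The function $\psi$ is concave and differentiable, with $-1\le\psi'\le0$ and $y(1+\psi'(y))\le\psi(y)$. By concavity and \eqref{eq:two},
\[
(1-\beta)m^t+\beta\psi(y^{t+1})\le\beta\psi(y^t)+(1-\beta)m^t\big(1+\psi'(y^t)\big)\le\psi(y^t).
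\]
Iterating gives $(1-\beta)\sum_t\beta^tm^t\le\psi(y^0)\le\psi(X^0)$.

Next, $(1+\beta)p^t=m^t+X^{t+1}-X^t$. Since $X^t\le y^t\le Y$,
\[
\sum_t\beta^t(X^{t+1}-X^t)=(1-\beta)\sum_t\beta^tX^{t+1}-X^0\le Y-X^0 .
\]
Combining the last three statements proves the bound.

For sharpness, take $G>4$ so large that $X^0\le y_*/e$. By Theorems \ref{thm:limit} and \ref{thm:two}, there are equilibria in which the human's payoff $h$ tends to $1+(G-4)/(2e)$ as $\beta\to1$. Self-production contributes at most $1$ to $h$. The human's discounted purchases are therefore at least $(h-1)/G$, which tends to $(G-4)/(2eG)$. Now let $G\to\infty$.
\end{proof}

\textbf{Remarks}: If $Y=X^0$, the first bound is zero. A self-sufficient superintelligence is therefore useless to the other agents unless they cede currency to it permanently. To come near the bound $1/(2e)$, patient agents must eventually cede nearly all of it.

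We now show that no economy loses more than this one does. Define the \emph{best patient welfare} of an economy by
\[
W_{\rm eq}=\sup_{x^0}\ \liminf_{\beta\to1}\ \sup_{v\in E_\beta(x^0)}\ \sum_jv_j .
\]
Its \emph{price of stability} is $\max(1,\mu)/W_{\rm eq}$. We allow the initial currency to be chosen because, by Theorem \ref{thm:asi}, almost nothing can be bought from a self-sufficient agent that starts with almost everything.

\begin{theorem}\label{thm:pos}
Every economy with $\mu>2$ satisfies
\[
W_{\rm eq}\ge W(\mu)=1+(\mu-2)\exp\Big(-\frac{\mu-2}{\mu-1}\Big),
\]
with equality for two agents with gains $0$ and $2\mu$. Consequently, every economy has price of stability less than $e$, and the supremum over all economies is $e$.

Moreover, in any economy, for every steady allocation with utility vector $u$ and every $\eta>0$, there is an $x^0$ with the following property. For all $\beta$ near one, some subgame perfect equilibrium gives each agent $j$ at least $u_j/(2e)-\eta$.
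\end{theorem}

\begin{proof}
For the lower bounds we may assume that no gain equals $2$. Lowering such gains slightly changes the bounds only slightly, and a path that is self-enforcing for the lower gains remains so for the original ones, with payoffs at least as large.

It then suffices to find suitable points of $K$. Indeed, mixing a point of $K$ with a little of the uniform probability vector gives a nearby positive $v\in K$. Since $\sum_jv_j\ge1$, the vector $x^0=v/\sum_jv_j$ satisfies $x^0\le v$, and Theorem \ref{thm:limit} applies.

Take a cycle with gains $\gamma_1,\dots,\gamma_L$ and average $\mu$. Each buyer on it forms a cycle of length two with its supplier, and that cycle has average gain at least $\gamma_k/2$. Hence the numbers $b_k=\gamma_k/(2\mu)$ lie in $[0,1]$. They sum to $L/2$.

Let $(\phi,x_A,x_B)$ be the self-enforcing plan for two agents with gains $0$ and $2\mu$ that attains $W(\mu)$ in \eqref{eq:max}. We treat the $k$-th agent of the cycle as a mixture of these two agents. At time $s$ it pays $2\phi(s)/L$ to its supplier, and it holds
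\[
\frac2L\big((1-b_k)x_A(s)+b_kx_B(s)\big).
\]
Agents off the cycle hold nothing. The holdings sum to one and cover the payments, so this is a plan. The utility of the $k$-th agent is
\[
\frac2L\big((1-b_k)x_A+b_kx_B+(\gamma_k-1)\phi\big)=\frac2L\big((1-b_k)u_A+b_ku_B\big),
\]
because $u_A=x_A-\phi$ and $u_B=x_B+(2\mu-1)\phi$. Its payoff and its slack are the same combination of those of $A$ and $B$. The plan is therefore self-enforcing, and its payoffs sum to $W(\mu)$.

Equality for the two-agent economy follows from Theorem \ref{thm:limit} and \eqref{eq:max}. For $\mu>2$ we have $W(\mu)>1+(\mu-2)/e>\mu/e$, and $\mu/W(\mu)\to e$ as $\mu\to\infty$. For $\mu\le2$, autarky shows that the price of stability is at most $2$.

For the last statement, we claim that for each pair $(i,j)$ some self-enforcing plan gives agent $j$ at least $g_{ij}/(2e)$. If $g_{ij}\le4$, let $j$ hoard all the currency. If $g_{ij}>4$, use the two-agent plan for gains $0$ and $g_{ij}$, with $i$ as $A$ and $j$ as $B$. By \eqref{eq:max}, it gives $j$ the payoff $1+(g_{ij}-4)/(2e)\ge g_{ij}/(2e)$. Mix these plans, using the entries $F_{ij}$ of the given steady allocation as weights. Agent $j$ receives at least $\sum_iF_{ij}g_{ij}/(2e)=u_j/(2e)$.
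\end{proof}

\section{Conclusions and Future Directions}\label{sec:end}

With discounting and history-dependent spending, the doubling condition of \citet{cai2026} becomes a condition on the average gain around a cycle. A superintelligence that needs nothing from humans can then be useful to patient humans, because it values the currency that they hold. This benefit is paid for by a permanent transfer of currency. In the patient limit their purchases are at most a fraction $1/e$ of the first-best volume. With a chosen initial distribution and utility measured in units of self-production, the same constant governs the welfare loss in the worst economy of any size. Our positive results assert that good equilibria exist. Autarky also remains an equilibrium whenever \eqref{eq:patient} holds.

Several questions remain open. For the agent-by-agent guarantee in Theorem \ref{thm:pos}, we have shown only that the best factor lies between $e$ and $2e$. When \eqref{eq:patient} fails, Theorem \ref{thm:asi} still holds, but hoarding is no longer a credible threat and we have not determined the subgame perfect outcomes. Theorem \ref{thm:limit} leaves out gains exactly equal to two. Finally, prices and the total amount of currency are fixed in this model. It would be useful to know how much of the loss can be recovered by issuing new currency to humans.

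\end{document}
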